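# SECTION-BASED DENSITY ESTIMATION ON HOMOGENEOUS SPACES AND A CRITICAL EXPONENT ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the locally normalized Gaussian kernel density estimator obtained by lifting data from a compact homogeneous space $G/H$ to the group $G$, through a section that does not depend on the sample size. When $\dim H\ge1$, we construct a single section with which the estimator attains the minimax rate for $C^2$ densities under every $L^p$ loss with $1\le p<3$. On $\mathbb S^2=SO(3)/SO(2)$ this range is exact: for $3\le p<\infty$, no Borel section and no deterministic bandwidth sequence attains the minimax rate. The proof combines a regularity theory for measurable sections with a flux identity on the rotation group.

**Keywords.** Directional statistics, homogeneous spaces, kernel density estimation, minimax rates, hairy ball theorem.

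**2020 Mathematics Subject Classification.** Primary 62G07; Secondary 62R30, 62C20, 28A75

## 1. INTRODUCTION

Density estimation on spheres and other compact manifolds is well developed when the smoothing is intrinsic. Spherical kernels were studied in [10], spectral estimators in [12], geodesic kernels with a volume-density correction in [17], and kernel and wavelet estimators on general metric spaces in [6].

Djaouani and Djerfi [7] proposed another route. They assign a rotation to each point of $\mathbb S^2$ by means of Euler angles, smooth with the distance of $SO(3)$, and divide by the local kernel mass. Their expansions hold at fixed points away from the poles, and they suggest extending the method to general homogeneous spaces. The singularities are not an accident of Euler angles: by the hairy ball theorem, $SO(3)\to\mathbb S^2$ has no continuous section. The basic question is therefore whether some section makes the estimator rate optimal over the whole space, singularities included.

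Related questions have been studied in two other settings. In machine learning, a choice of orbit representatives is called a canonicalization. Continuous ones often do not exist [8], and discontinuities can worsen generalization bounds based on covering numbers [19]. On domains with a boundary, beta and Dirichlet kernel estimators are minimax under $L^p$ loss only for a bounded range of $p$ [3, 2]. These last results concern a specified kernel family, whereas here the section is an arbitrary measurable map.

We answer the question for the Gaussian kernel, which is the one used in the simulations of [7]. Densities range over a $C^2$ ball, bandwidths are deterministic, and the section is fixed as the sample size $n$ grows. In this setting we prove the following:

- on every compact connected homogeneous space $G/H$ of dimension $d$, with $G$ a compact Lie group and $\dim H\ge1$, one section attains the minimax rate $n^{-2/(d+4)}$ in $L^p$ for all $1\le p<3$, and loses at most a logarithmic factor at $p=3$ (Theorem 4.2);
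- the Euler-angle section of [7] is not optimal even for $p=2$, its best worst-case mean integrated squared error being of order $n^{-2/3}(\log n)^{1/3}$ (Proposition 4.3);
- on $\mathbb S^2$, for $3\le p<\infty$, no Borel section attains the minimax rate, whatever the bandwidths (Theorem 5.1).

The last statement is the main result, and it assumes no regularity of the section. It is a limitation of section-based smoothing and not of the estimation problem, since intrinsic estimators attain the minimax rate for every finite $p$.

Section 2 constructs the section, and Section 3 defines the estimator and its risk. Section 4 treats the attainable range of losses, Section 5 proves the obstruction, and Section 6 lists what remains open.

## 2. GEOMETRIC FRAMEWORK

Let $G$ be a compact connected Lie group with a bi-invariant metric and distance $d_G$. Let $H$ be a closed subgroup with $\dim H\ge1$. We give $M=G/H$ the metric for which $\Pi:G\to M$ is a Riemannian submersion, and write $d\ge1$ for its dimension and $\sigma$ for its volume. A *section* is a Borel map $s:M\to G$ with $\Pi\circ s=\mathrm{id}$. We put $\mu=s_\#\sigma$. The letters $c,C$ denote positive constants that may change from line to line.

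**Lemma 2.1.** *There are smoothly bounded open balls $D_1,\dots,D_m$ covering $M$, and smooth local sections $e_j$ defined near $\overline D_j$, such that the sets $e_j(\overline D_j)$ are pairwise disjoint.*

*Proof.* For small $\delta$, take a maximal $\delta/2$-separated set $\{x_j\}$, and let $D_j$ have centre $x_j$ and radius $\delta$. At most $m_0$ centres lie within $2\delta$ of a given one, with $m_0$ independent of $\delta$. The fibres are infinite and mutually isometric, so for small $\delta$ each contains $m_0+1$ points at mutual distances greater than $4\delta$. We can therefore choose $g_j\in\Pi^{-1}(x_j)$ successively with $d_G(g_i,g_j)>2\delta$ for $i<j$. Define $e_j$ by lifting the geodesics issued from $x_j$ horizontally from $g_j$. Then $e_j(\overline D_j)$ lies within $\delta$ of $g_j$. $\square$

Fix a nonzero element $A$ of the Lie algebra of $H$, so small that the maps
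$$\Psi_j(x,u)=e_j(x)\exp(uA)$$
embed neighbourhoods of $\overline D_j\times[0,1]$ with disjoint images. Let $z_j$ be smooth on $M$, positive on $D_j$ and negative outside $\overline D_j$, with $dz_j\neq0$ on $\partial D_j$. Put
$$w_j=\frac{(z_j)_+^2}{\sum_i(z_i)_+^2},\qquad W_j=\sum_{i\le j}w_i,\qquad \Phi(u)=30\int_0^ut^2(1-t)^2\,dt .$$
For a level $\alpha\in(0,1)$, define
$$s_*(x)=\Psi_j\left(x,\Phi^{-1}\Big(\frac{\alpha-W_{j-1}(x)}{w_j(x)}\Big)\right)\quad\text{if }W_{j-1}(x)<\alpha\le W_j(x).\tag{2.1}$$

We say that a section has *order* $\kappa\in\{1,2\}$ if $\mu$ is carried by a compact $d$-dimensional $C^{1,1}$ submanifold with corners $\Sigma\subset G$ with the following property. Near each point there are $C^{1,1}$ coordinates in which $\Sigma=\{y_1,\dots,y_k\ge0\}$, with $0\le k\le2$, and
$$d\mu=a(y)\prod_{i\le k}(y_i)_+^\kappa\,dy,\tag{2.2}$$
where $a$ is positive and Lipschitz.

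**Proposition 2.2.** *For almost every $\alpha$, the section $s_*$ has order $2$.*

*Proof.* The function $F_j(x,u)=W_{j-1}(x)+w_j(x)\Phi(u)$ is $C^{1,1}$. At each point it agrees to first order with one of finitely many smooth functions, obtained by replacing each $(z_i)_+^2$ by $z_i^2$ or by $0$. By Sard's theorem, almost every $\alpha$ is thus a regular value of $F_j$ and of its restrictions to all faces and corners of $\overline D_j\times[0,1]$. The level set $\{F_j=\alpha\}$ in this product is then a compact $C^{1,1}$ manifold with corners. At each of its points, those of $z_j$, $u$, $1-u$ that vanish belong to a coordinate system.

The projection of the level set to $M$ has Jacobian $|\partial_uF_j|/|\nabla F_j|$. This equals $z_j^2u^2(1-u)^2$ times a positive Lipschitz function. The part where it is positive projects bijectively onto $\{W_{j-1}<\alpha<W_j\}$, and for almost every $\alpha$ these sets partition $M$ up to a null set. We take for $\Sigma$ the disjoint union of the images of the level sets under the $\Psi_j$. $\square$

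From now on such an $\alpha$ is fixed.

*Remark 2.3.* The section $s_*$ jumps across hypersurfaces, and approaches a generic point of a jump like the cube root of the distance. This narrows the smoothing window in the direction across the jump. The use of a transformation to reduce boundary bias is classical; see [15].

## 3. STATISTICAL MODEL AND ESTIMATOR

Let $X_1,\dots,X_n$ be independent with density $f$ with respect to $\sigma$. Put $K_h(g,\tilde g)=\exp(-d_G(g,\tilde g)^2/2h^2)$ and
$$\hat f_{s,h}(x)=\frac1{nB_h(x)}\sum_{i=1}^nK_h(s(x),s(X_i)),\qquad B_h(x)=\int_MK_h(s(x),s(y))\,d\sigma(y).\tag{3.1}$$
On $SO(3)$ we take $d_G$ to be the rotation angle, so that $\Pi(g)=g(0,0,1)^\top$ is a Riemannian submersion onto the unit sphere. For the section $s_0(\theta,\phi)=R_z(\phi)R_x(\theta)$, formula (3.1) is the pole-corrected estimator of [7], up to a factor $\sqrt2$ in $h$.

Let $\mathcal F$ be the set of densities in a $C^2$ ball of fixed positive radius centred at the uniform density. For $1\le p<\infty$ the risk is
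$$\mathcal R_{n,p}(s,h)=\sup_{f\in\mathcal F}\big(\mathbb E\|\hat f_{s,h}-f\|_p^p\big)^{1/p}.$$
No estimator has a risk of smaller order than $n^{-2/(d+4)}$. Indeed, the Euclidean lower bound [11] uses only perturbations supported in a cube, and transfers through a chart.

Write $P_x(dy)=K_h(s(x),s(y))\,d\sigma(y)/B_h(x)$. Then $\mathbb E\hat f_{s,h}(x)=\int f\,dP_x$. Since $K_h\le1$, Rosenthal's inequality [18] gives, for $p\ge2$,
$$\mathbb E|\hat f_{s,h}(x)-\mathbb E\hat f_{s,h}(x)|^p\le C\big[(nB_h(x))^{-p/2}+(nB_h(x))^{1-p}\big].\tag{3.2}$$

On $\mathbb S^2$ we also use the mean displacement $b_h(x)=\int(y-x)\,P_x(dy)\in\mathbb R^3$. The class $\mathcal F$ contains $1/(4\pi)+cx_i$ for small $c$, and $|y-x|^2=-2x\cdot(y-x)$. Hence
$$\|b_h\|_p\le C\mathcal R_{n,p}(s,h),\qquad \int|y-x|^2P_x(dy)\le2|b_h(x)|.\tag{3.3}$$
Under the uniform density,
$$\operatorname{Var}\hat f_{s,h}(x)=\frac1{4\pi n}\left(\frac{B_{h/\sqrt2}(x)}{B_h(x)^2}-\frac1{4\pi}\right).\tag{3.4}$$

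## 4. ASYMPTOTIC PROPERTIES

**4.1. Bias.** For a section of order $\kappa$, cover $\Sigma$ by finitely many charts as in (2.2), so that each point lies well inside one of them. If $s(x)$ has coordinate $y$ in that chart, put $\omega_h(y)=\prod_{i\le k}(y_i+h)$.

**Proposition 4.1.** *If $s$ has order $\kappa$, then for small $h$, almost every $x$ and all $f\in\mathcal F$,*
$$B_h(x)\ge ch^d\omega_h(y)^\kappa,\qquad |\mathbb E\hat f_{s,h}(x)-f(x)|\le Ch^2/\omega_h(y).$$

*Proof.* Let $y+v$ be the coordinate of the integration variable. The first bound follows by integrating over $v\in[h,2h]^d$.

For the second, the part of $\Sigma$ outside a fixed ball $|v|\le c$ contributes $O(e^{-c/h^2})$, which is negligible. Inside this ball, the squared distance from $s(x)$ is $S(v)+O(|v|^3)$, with $S$ a uniformly positive definite quadratic form. The increment of $f\circ\Pi$ is $l(v)+O(|v|^2)$, with $l$ linear. The function $\varrho(v)=\prod_{i\le k}(y_i+v_i)_+^\kappa$ satisfies
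$$\varrho(v)\le\omega_h^\kappa(1+|v|/h)^4,\qquad|\varrho(v)-\varrho(-v)|\le Ch\,\omega_h^{\kappa-1}(1+|v|/h)^4.$$
By the first inequality,
$$B_h(x)\big(\mathbb E\hat f_{s,h}(x)-f(x)\big)=a(y)\int_{|v|\le c}l(v)e^{-S(v)/2h^2}\varrho(v)\,dv+O(h^{d+2}\omega_h^\kappa).$$
Since $l$ is odd, the second inequality bounds the integral by $Ch^{d+2}\omega_h^{\kappa-1}$. It remains to divide by $B_h(x)$. $\square$

**4.2. Integrated risk.** For $\kappa=2$, the bounds on the bias and on the standard deviation deteriorate by the same factor $1/\omega_h$. This is the reason for the exponents chosen in (2.1).

**Theorem 4.2.** *Let $M=G/H$ be as in Section 2, and let $h_n=n^{-1/(d+4)}$. For every $1\le p<3$,*
$$\mathcal R_{n,p}(s_*,h_n)=O\big(n^{-2/(d+4)}\big).$$
*Moreover, $\mathcal R_{n,3}(s_*,h_n)=O\big(n^{-2/(d+4)}(\log n)^{2/3}\big)$.*

*Proof.* By Hölder's inequality we may assume $p\ge2$. Put $h=h_n$. Proposition 4.1 gives $nB_h\ge ch^{-4}\omega_h^2\ge c$, because $k\le2$. The first term of (3.2) therefore dominates, and
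$$\mathbb E|\hat f_{s_*,h}(x)-f(x)|^p\le Ch^{2p}\omega_h(y)^{-p}.$$
Integration against (2.2) produces at most two factors $\int_0^Ct^2(t+h)^{-p}dt$. These are bounded for $p<3$, and are $O(\log(1/h))$ for $p=3$. $\square$

If $\Pi$ has a smooth section, the same proof with $k=0$ gives the minimax rate for all finite $p$. On $\mathbb S^2$, the theorem gives a mean integrated squared error of order $n^{-2/3}$, which Euler angles do not reach.

**Proposition 4.3.** *On $\mathbb S^2$, $\ \inf_{h>0}\mathcal R_{n,2}(s_0,h)^2\asymp n^{-2/3}(\log n)^{1/3}$.*

*Proof.* By (3.3), the risk stays bounded below if $h$ does, so we consider small $h$. The section $s_0$ has order $1$ with $k\le1$, since $d\mu=\sin\theta\,d\theta\,d\phi$. Proposition 4.1 and (3.2) give
$$\mathcal R_{n,2}(s_0,h)^2\le C\big(h^4\log(1/h)+(nh^2)^{-1}\big).$$

We show that both terms are present. The distance $t$ between $s_0(\theta,\phi)$ and $s_0(\theta+a,\phi+b)$ satisfies $\cos(t/2)=|\cos(a/2)\cos(b/2)|$. Thus the kernel depends only on $(a,b)$ and is even in each variable. Let $\langle\cdot\rangle$ denote the average over $[-\pi,\pi]^2$ with this weight, and take $f=1/(4\pi)+c\sin\theta\cos\phi$. For $\sqrt h\le\theta\le\pi/4$, up to an exponentially small error, the bias equals
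$$c\cos\phi\left(\frac{\langle\sin^2(\theta+a)\cos b\rangle}{\sin\theta\,\langle\cos a\rangle}-\sin\theta\right)=c\cos\phi\left(\frac{h^2\cos^2\theta}{\sin\theta}+O(h^2)\right).$$
Its squared integral is at least $ch^4\log(1/h)$. Near the equator, (3.4) is at least $c/(nh^2)$. Minimizing over $h$ finishes the proof. $\square$

## 5. THE OBSTRUCTION ON THE SPHERE

We now show that the range of $p$ in Theorem 4.2 cannot be enlarged on $\mathbb S^2$.

**Theorem 5.1.** *Let $3\le p<\infty$. For every Borel section $s$ of $SO(3)\to\mathbb S^2$ and every deterministic sequence $h_n>0$, the Gaussian estimator (3.1) satisfies*
$$\limsup_{n\to\infty}\,n^{1/3}\,\mathcal R_{n,p}(s,h_n)=\infty .$$

It suffices to treat $p=3$. Throughout this section we suppose, for a contradiction, that
$$\mathcal R_{n,3}(s,h_n)=O(n^{-1/3}).\tag{5.1}$$

The idea is as follows. Wherever $s$ is Lipschitz, it determines a vector field of divergence $1$, whose length is the slope of $s$. The total flux $4\pi$ of this field must escape through the singularities of $s$. Sections 5.1–5.5 show that, under (5.1), it can escape only where the slope tends to infinity. Section 5.6 shows that this is impossible when the rescaled bias is bounded in $L^3$ and the rescaled variance in the dual space $L^{3/2}$.

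Identify $\mathfrak{so}(3)$ with $\mathbb R^3$, so that $\exp\xi$ is the rotation of angle $|\xi|$ about $\xi$. Write $\xi=(\xi',\xi_3)$, and call $\xi'$ the horizontal part. Let $E_1,E_2,E_3$ be the corresponding left-invariant fields; $E_3$ is tangent to the fibres. Balls in $G$ are denoted by $\mathbb B$ and discs in $\mathbb S^2$ by $\mathbb D$. Since $\Pi_\#\mu=\sigma$, we have $\mu(\mathbb B(g,r))\le\pi r^2$.

Let $\gamma(z)=(2\pi)^{-1}e^{-|z|^2/2}$. Let $\chi$ be a smooth radial cutoff, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. With $\xi=\log(g^{-1}\tilde g)$, define
$$U_h(g)=h^{-2}\!\int\chi(\xi)\gamma(\xi/h)\,d\mu(\tilde g),\qquad Q_h(g)=h^{-4}\!\int\xi\xi^\top\chi(\xi)\gamma(\xi/h)\,d\mu(\tilde g),$$
and $N_h=h(E_1U_h,E_2U_h)$. The growth bound on $\mu$ gives $|Q_h|\le C$ and $|\nabla^jU_h|\le C_jh^{-j}$. We write $Q_h'$ for the upper left $2\times2$ block of $Q_h$.

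**5.1. Consequences of an optimal risk.** The first step removes the sample size from the problem.

**Proposition 5.2.** *Under (5.1), $h_n\asymp n^{-1/6}$. For $h$ in $\mathcal H=\{h_n:n\ge n_0\}$, with $n_0$ large, there are functions $\beta_h$ such that*
$$|N_h|\le h(U_h+h)\beta_h\quad\mu\text{-a.e.},\qquad\|\beta_h\|_{L^3(\mu)}\le C.\tag{5.2}$$
*Moreover,*
$$\int(U_h+h)^{-3/5}d\mu\le C,\qquad\int\Big(\frac{U_{h/\sqrt2}}{(U_h+h)^2}\Big)^{3/2}d\mu\le C.\tag{5.3}$$

*Proof.* Put $r=n^{-1/6}$ and $h=h_n$. By (3.3) and (3.4),
$$\|b_h\|_3\le Cr^2,\qquad\|B_{h/\sqrt2}/B_h^2\|_{3/2}\le Cr^{-2}.$$
Partition $G$ into cells of diameter at most $h$, such that at most $C(1+t)^3$ of them meet any ball of radius $th$. If $s(x)$ lies in the cell $\Delta$, then $B_{h/\sqrt2}(x)\ge c\mu(\Delta)$. Fubini's theorem gives $\int B_{2h}/B_{h/\sqrt2}\,d\sigma\le C$. Now $B_h$ increases with $h$, and $1/B_h=(B_{h/\sqrt2}/B_h^2)(B_h/B_{h/\sqrt2})$. Hölder's inequality yields
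$$\int(r^2/B_h)^{3/5}d\sigma\le C.$$
Since $B_h\le Ch^2$, we obtain $h\ge cr$.

Suppose that $h/r\to\infty$ along a subsequence. By Markov's inequality there is a set $Y$, with $\sigma(Y)\ge1$, on which $B_h\ge cr^2$, $|b_h|\le Cr^2$ and $B_{2h}\le CB_h$. For $x\in Y$, write $t(y)=d_G(s(x),s(y))/h$. Then
$$\int|y-x|^2dP_x\le Cr^2,\qquad\int e^{4t}dP_x\le C.$$
So the ball of radius $C$ about $s(x)$ in the metric $\max(d_G(g,\tilde g)/h,\,|\Pi g-\Pi\tilde g|/r)$ has mass at least $cr^2$. Consequently $O(r^{-2})$ such balls, of twice the radius, cover $s(Y)$. Each lies within $O(r)$ of an arc of length $O(h)$ in a fibre. For fixed small $\varepsilon$ and large $n$, the set $s(Y)$ is therefore covered by $C/(\varepsilon r^2)$ sets of diameter at most $\varepsilon h$.

Let $x,\tilde x\in Y$ have their lifts in the same set. Then $K_h(s(\tilde x),s(y))/K_h(s(x),s(y))=1+O(\varepsilon e^{2t(y)})$. By the Cauchy–Schwarz inequality, the mean of $P_{\tilde x}$ is within $C(\varepsilon r+r^2)$ of $x$. It is also within $Cr^2$ of $\tilde x$, so $|\tilde x-x|\le C(\varepsilon r+r^2)$. Hence
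$$1\le\sigma(Y)\le C(\varepsilon r+r^2)^2/(\varepsilon r^2),$$
which is false for small $\varepsilon$ and large $n$. Thus $h\asymp r$.

For small $h$ we have $U_h\circ s\le B_h/(2\pi h^2)\le U_h\circ s+h$, and (5.3) follows. Finally, $N_h/h=h^{-4}\int\xi'\gamma(\xi/h)\,d\mu+O(e^{-c/h^2})$, and
$$\Pi(g\exp\xi)-\Pi(g)=g(\xi_2,-\xi_1,0)^\top+O(|\xi|^2).$$
By Jensen's inequality, $\int t^2dP_x\le C(B_{2h}/B_h)^{1/3}$ for every $x$. So (5.2) holds with $\beta_h\circ s=h^{-2}|b_h|+C(B_{2h}/B_h)^{1/3}$. $\square$

In particular, there is $C_0$ such that $\mathcal H$ meets $[t,C_0t]$ for all small $t$. By (5.2) and Hölder's inequality,
$$\int_{\mathbb B(g,\rho)}|N_h|\,d\mu\le Ch\rho^{4/3}\qquad(h\in\mathcal H).\tag{5.4}$$
Exchanging $g$ and $\tilde g$ changes $\xi$ into $-\xi$. Symmetrizing the double integral and using Taylor's formula, we obtain for smooth $\varphi$ and $i=1,2$
$$\int\sum_{j=1}^3Q_{h,ij}\,E_j\varphi\,d\mu=-\frac2h\int\varphi N_{h,i}\,d\mu+O(h).\tag{5.5}$$

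**5.2. Limit measures.** Let $\mu_{g,r}$ be $r^{-2}$ times the image of $\mu|_{\mathbb B(g,1)}$ under $\tilde g\mapsto\log(g^{-1}\tilde g)/r$. A *limit measure* is a vague limit $\nu$ on $\mathbb R^3$ of measures $\mu_{g_k,r_k}$, where $r_k\to0$ and the $g_k$ are arbitrary. A *blow-up* of $\nu$ at $z$ is a vague limit of $\lambda_k^{-2}\nu(z+\lambda_k\,\cdot)$ with $\lambda_k\to0$. By a diagonal argument, it is again a limit measure.

Define $U_t^\nu,Q_t^\nu,N_t^\nu$ as before, with $\xi=\tilde z-z$ and no cutoff. Then
$$t\,\partial_jN^\nu_{t,i}=Q^\nu_{t,ij}-U_t^\nu\delta_{ij},\qquad t\,\partial_tU_t^\nu=\operatorname{tr}Q_t^\nu-2U_t^\nu,\tag{5.6}$$
and (5.5) holds for $\nu$ with compactly supported $\varphi$. Call $t$ a *good scale* if $N_t^\nu$ vanishes on $\operatorname{supp}\nu$. Every limit measure has two properties:

- (P1) its horizontal projection is at most Lebesgue measure on $\mathbb R^2$;
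- (P2) if $\tilde h_k\in\mathcal H$ and $\tilde h_k/r_k\to t\in(0,\infty)$, then $t$ is good; hence every interval $[t,C_0t]$ contains a good scale.

The first follows from $\Pi_\#\mu=\sigma$. For the second, (5.4) shows that the integral of $|N_{\tilde h_k}|$ against $\mu_{g_k,r_k}$ over any bounded set is $O(r_k^{1/3})$.

An affine plane is *tilted* if it is neither horizontal nor vertical. A measure is *tilted* if it is a positive constant times area on a tilted plane. We say that $\nu$ is *the graph measure of $v$ over $O$* if $\nu|_{O\times\mathbb R}$ is the image of Lebesgue measure under $y\mapsto(y,v(y))$.

Part (ii) below adapts the expansion at large scales used for uniform and symmetric measures in [14, 16, 13]. For symmetric measures the whole local centre of mass is known. Here we know only its horizontal part, and only along a sequence of scales.

**Lemma 5.3.** *Let $\nu\ne0$ be a limit measure.*

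*(i) If $\nu$ is carried by a plane, it is a constant multiple of area on that plane.*

*(ii) Otherwise, for $z\in\operatorname{supp}\nu$ and $i=1,2$, we have $Q^\nu_{t,ii}(z)-U^\nu_t(z)=O(1/t)$ as $t\to\infty$ through good scales.*

*Proof.* (i) By (P1), the plane $L$ is not vertical and $\nu$ has a bounded density on it. For a good $t$, the analytic function $N_t^\nu$ vanishes on a subset of $L$ of positive area, hence on $L$. Along $L$ the gradient of $U_t^\nu$ is tangent to $L$, and its horizontal part is zero, so it vanishes. A bounded function whose Gaussian convolution is constant is itself constant, as the Fourier transform shows.

(ii) Choose $z_1,z_2,z_3\in\operatorname{supp}\nu$ with the vectors $z_j-z$ linearly independent. The function $N^\nu_t$ vanishes at all four points, and $|\nabla^2N_t^\nu|\le Ct^{-2}$. Taylor's formula gives $\nabla N_t^\nu(z)=O(t^{-2})$. Now use (5.6). $\square$

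**5.3. Regularity near a tilted plane.** Near a tilted plane, the equation $N_h\approx0$ is nondegenerate and confines $\mu$ to a surface.

**Proposition 5.4.** *Suppose that $r_k\to0$ and that $\mu_{g_k,r_k}$ converges to a tilted measure carried by $L$. Fix $\Lambda\ge1$. For large $k$, the section $s$ agrees almost everywhere on $\mathbb D(\Pi g_k,\Lambda r_k)$ with a $C^1$ section. In the coordinates $\log(g_k^{-1}\cdot)/r_k$, its image converges in $C^1$ to the corresponding part of $L$.*

*Proof.* Let $\theta>0$ be the density of the limit and $m$ a unit normal to $L$. Put $C_1=2C_0$, and choose scales $\rho_j\in\mathcal H$ with
$$2\Lambda r_k\le\rho_0\le C_1\Lambda r_k,\qquad2\le\rho_{j-1}/\rho_j\le C_1.$$
Fix $\Lambda_1$ such that $|z|\le\Lambda_1$ whenever $|z'|\le2$ and $|\tilde m\cdot z|\le1$ for a unit vector $\tilde m$ close to $m$. Put $\Lambda_0=C_1\Lambda_1+3$. We take $j_0$ large and then $k$ large; the constants below do not depend on either. Put $\epsilon_j=\max(j,j_0)^{-3}$.

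Fix $x\in\mathbb D(\Pi g_k,\Lambda r_k)$. We construct points $o_j\in\Pi^{-1}(x)$, numbers $\theta_j$ and unit vectors $m_j$ such that
$$\big\|U_{\rho_j}(o_j\exp(\rho_jz))-\theta_je^{-(m_j\cdot z)^2/2}\big\|_{C^2(|z|\le\Lambda_0)}\le\epsilon_j,\tag{5.7}$$
$$|\theta_j-\theta_{j-1}|+|m_j-m_{j-1}|+d_G(o_j,o_{j-1})/\rho_j\le C\epsilon_j.\tag{5.8}$$
For $j\le j_0$, take $\theta_j=\theta$ and $m_j=m$, and let $o_j$ be the point where the fibre meets $L$ in the rescaled coordinates. Then (5.7) follows from the assumed convergence, uniformly in $x$.

Let $j>j_0$ and suppose the construction has been made up to $j-1$. The changes accumulated in (5.8) are $O(j_0^{-2})$. Write $o=o_{j-1}$ and $\rho=\rho_j\le2^{-j}$.

*Step 1: flatness.* Choose $i<j$ with $h=\rho_i\asymp\min(\rho_0,\rho^{8/9})$. We have $d_G(o,o_i)\le Cj_0^{-2}h$. By (5.7) at index $i$, the gradient of $m'\cdot N_h$ at $o$ is close, after multiplication by $h$, to $-\theta|m'|^2m\ne0$. The zero set of the first-order Taylor polynomial of $z\mapsto m'\cdot N_h(o\exp(\rho z))$ is thus a plane $L_j$ with normal $m_j$ close to $m$, and
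$$\operatorname{dist}(z,L_j)\le C\frac h\rho\,|N_h(o\exp(\rho z))|+C\frac\rho h|z|^2.$$
By (5.4),
$$\int_{|z|\le j}\operatorname{dist}(z,L_j)\,d\mu_{o,\rho}\le Cj^4\big(h^2\rho^{-5/3}+\rho/h\big)\le Cj^42^{-j/9}.\tag{5.9}$$
Let $\lambda$ be the orthogonal projection on $L_j$ of the restriction of $\mu_{o,\rho}$ to $\{|z|\le j\}$. On this ball the rescaled group law differs from addition by $O(j^2\rho)$. Together with (5.9) and the Gaussian tails, this gives
$$U_{t\rho}(o\exp(\rho z))=U_t^\lambda(z)+O(e^{-cj})\quad\text{in }C^2(|z|\le j/2),\quad1\le t\le C_1.\tag{5.10}$$

*Step 2: constancy of the density.* Let $V$ be the restriction of $U_1^\lambda$ to $L_j$. By (5.7) at index $j-1$, the measure $\mu_{o,\rho}$ gives mass at least $c$ to a fixed ball. By (5.9), and by (5.4) with $h=\rho$, half of this mass lies at points where both $\operatorname{dist}(\cdot,L_j)$ and $|N_\rho|$ are $O(e^{-cj})$. Slide these points along the fibres onto $L_j$. Since $\Pi_\#\mu=\sigma$, we obtain a set $Y$ of area at least $c$, contained in a disc of $L_j$ of fixed radius. Along $L_j$ the gradient of $U_1^\lambda$ is tangent to $L_j$, and so is comparable to its horizontal part. Thus (5.10) gives $|\nabla V|\le Ce^{-cj}$ on $Y$.

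Centre $L_j$ at its point nearest the origin. The function $V$ is entire, and $|V(y+\mathrm i\tilde y)|\le j^2e^{|\tilde y|^2/2}$. Let $\ell=\lfloor\sqrt j\rfloor$. By Cauchy's estimates at radius $\sqrt\ell$, the Taylor polynomial of degree $\ell$ of $\nabla V$ has error at most $Cj^2(Ca/\sqrt\ell)^\ell$ on the disc of radius $a$, for $1\le a\le j^{1/10}$.

The Remez inequality of [5] states that $\sup_\Delta|P|\le(8|\Delta|/|Y|)^\ell\sup_Y|P|$ for a polynomial $P$ of degree at most $\ell$ and a measurable subset $Y$ of a planar convex body $\Delta$. On the disc of radius $j^{1/10}$ it gives
$$|\nabla V|\le(Cj^{1/5})^\ell\big(e^{-cj}+j^2(Cj^{-1/4})^\ell\big).$$
This is $O(j^{-\infty})$, meaning smaller than every power of $1/j$. The third derivatives of $V$ are $O(j^2)$, so by interpolation $\nabla^2V=O(j^{-\infty})$ on half that disc.

*Step 3: continuation of the induction.* For $t\ge1$, the restriction of $U_t^\lambda$ to $L_j$ is the convolution of $V$ with the Gaussian of variance $t^2-1$. Hence, with $\theta_j=V(0)$,
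$$U_{t\rho}(o\exp(\rho z))=\theta_j\,e^{-\operatorname{dist}(z,L_j)^2/2t^2}+O(j^{-\infty})$$
in $C^2$ on bounded sets, for $1\le t\le C_1$. Take $t=\rho_{j-1}/\rho_j$ and compare logarithms with (5.7) at index $j-1$. We get
$$|\theta_j-\theta_{j-1}|+|m_j-m_{j-1}|+\operatorname{dist}(0,L_j)\le C\epsilon_j.$$
Let $o_j$ be the point where the fibre meets $L_j$. Then (5.8) holds, and the case $t=1$ gives (5.7).

*Step 4: passage to the limit.* The sequences converge, to $\tilde s(x)$, $\theta(x)$ and $m(x)$. Estimate (5.7) remains true with these limits on $\{|z|\le\Lambda_0-1\}$, with error $\tilde\epsilon_j=C\max(j,j_0)^{-2}$.

Suppose that $x$ and $y$ are at distance at most $\rho_j$, and put $z=\log(\tilde s(x)^{-1}\tilde s(y))/\rho_j$. We claim that
$$|z|\le\Lambda_1,\qquad|m(x)\cdot z|+|m(x)-m(y)|\le C\tilde\epsilon_j.$$
For $j=0$ this follows from the choice of $o_0$. If it holds for $j-1$, then $|z|\le C_1\Lambda_1$. The Gaussian profiles attached to $x$ and to $y$ then approximate the same function on a unit ball about $z$. This gives the second inequality, and the first follows from the definition of $\Lambda_1$.

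Taking $\rho_j$ comparable to the distance from $x$ to $y$, we see that $\tilde s$ is $C^1$, with normal $m(x)$. Since $j_0$ is arbitrarily large, its rescaled image converges to $L$ in $C^1$. Finally, (5.7) gives $\mu(\mathbb B(\tilde s(x),C\rho_j))\ge c\rho_j^2$ for all $j$. So $\tilde s(x)=s(x)$ at every point of approximate continuity of $s$, that is, almost everywhere. $\square$

**5.4. A Liouville theorem.** The next result excludes edges, creases and branchings of a tilted surface in a limit measure.

**Proposition 5.5.** *A limit measure $\nu$ that has a tilted blow-up at some point $z$ is itself tilted.*

*Proof. Step 1: near $z'$, $\nu$ is the graph measure of an analytic function.* Write $\nu=\lim\mu_{g_k,r_k}$, and let $\lambda_l$ be the scales of the blow-up. Proposition 5.4 applies to the centres $g_k\exp(r_kz)$ and radii $r_k\lambda_l$ whenever $k=k(l)$ grows fast enough. Hence there is a fixed $l$ such that, for all large $k$, the section is a $C^1$ graph of bounded slope and bounded rescaled height on the corresponding disc. Letting $k\to\infty$, we find that over a disc about $z'$ the measure $\nu$ is the graph measure of a Lipschitz function $v$. This graph passes through $z$, so the plane of the blow-up passes through $0$. Let $m$ be its normal.

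Take good scales $t\in[\lambda_l,C_0\lambda_l]$. As $l\to\infty$, the vector $t\nabla(m'\cdot N_t^\nu)(z)$ tends to a nonzero multiple of $m$. Fix such a $t$ with $l$ large, and put $F=m'\cdot N^\nu_t$. This function is real analytic on $\mathbb R^3$ and vanishes on $\operatorname{supp}\nu$. By the implicit function theorem, $v$ is analytic near $z'$ and $\nabla v\ne0$ there.

*Step 2: $v$ is affine or radial.* Put $q=|\nabla v|$ and $J=\sqrt{1+q^2}$. On the graph, $Q_t^\nu$ tends as $t\to0$ to $J^{-1}$ times the orthogonal projection on the tangent plane. Applying (5.5) along good scales gives
$$\operatorname{div}\big(J^{-1}I-J^{-3}\nabla v\nabla v^\top\big)=0.$$
Let $\eta=\nabla v/q$ and let $\tau$ be a unit vector orthogonal to it. The $\tau$ and $\eta$ components of this equation are
$$\nabla^2v(\tau,\eta)=0,\qquad\nabla^2v(\tau,\tau)+3J^{-2}\,\nabla^2v(\eta,\eta)=0.$$
The first says that $q$ is locally a function of $v$, so the level curves are parallel. The second then shows that each level curve has constant curvature. If they are lines, $v$ is affine. If they are concentric circles with radial variable $r$, the second equation integrates to $q/J=(r_0/r)^{1/3}$ for some $r_0>0$. In that case $|v|\sim cr^{2/3}$ at infinity.

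In either case $v$ extends analytically, with nonzero gradient, to a connected domain $\Omega$, namely $\mathbb R^2$ or $\{r>r_0\}$. Let $\Gamma$ be the extended graph. By analyticity, $F=0$ on $\Gamma$.

*Step 3: $\nu$ is the graph measure of $v$ over all of $\Omega$.* Let $O\subset\Omega$ be the nonempty open set of points near which this holds. We shall use the following observation. Suppose that $y\in\overline O\cap\Omega$, and that a blow-up at $(y,v(y))$ is carried by a plane and has half of the tangent plane of $\Gamma$ in its support. Then $y\in O$. Indeed, the blow-up is tilted by Lemma 5.3(i), and the analytic function supplied by Step 1 agrees with $v$ on an open set.

Let $y_0\in\overline O\cap\Omega$. Near $(y_0,v(y_0))$, factor $F(y,u)=(u-v(y))^a\tilde F(y,u)$, with $\tilde F$ analytic and not identically zero on $\Gamma$. By the local structure of real analytic sets [4], the zeros of $\tilde F(y,v(y))$ in a small punctured disc about $y_0$ form finitely many analytic arcs issued from $y_0$. They divide the punctured disc into sectors, and at least one sector meets $O$.

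A sector that meets $O$ is contained in $O$. Otherwise it contains a disc lying in $O$ together with a boundary point $y\notin O$ of that disc. Near $(y,v(y))$ the support of $\nu$ lies in $\Gamma$, so the observation gives $y\in O$, a contradiction.

Now consider an arc bounding a sector contained in $O$, and lift it to $\Gamma$. Expand $F$ in two analytic coordinates transverse to the lifted arc. At a generic point of the arc, the leading homogeneous part of $F$ is a nonzero form in these two variables. A blow-up $\tilde\nu$ at that point is therefore carried by finitely many half-planes with a common edge. Its support contains half of the tangent plane of $\Gamma$.

By (P1), the edge and the vertical half-planes have no mass, and $\tilde\nu$ has a bounded density $\theta$ on each of the others. There $Q_t^{\tilde\nu}$ tends almost everywhere to $\theta$ times the tangential projection. So (5.5) gives $\nabla(\theta^2)=0$ on each open half-plane. Thus $\tilde\nu$ is invariant under rescaling, and $U_t^{\tilde\nu}(0)$ and $Q_t^{\tilde\nu}(0)$ do not depend on $t$. Call them $U$ and $Q$. By (5.6), $\operatorname{tr}Q=2U$. If $\tilde\nu$ were not carried by a plane, Lemma 5.3(ii) would give $Q_{11}=Q_{22}=U$, and hence $Q_{33}=0$. This is impossible, since the support contains a tilted half-plane.

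The observation now shows that the generic point of the arc lies in $O$. So the adjacent sector meets $O$, and is contained in it. All sectors are therefore contained in $O$. They have full measure in the disc, so (P1) gives $y_0\in O$. Hence $O=\Omega$.

*Step 4: the radial case does not occur.* In that case the mass over $\{r\le r_0\}$ is finite by (P1). Extend $v$ continuously by a constant there. Since $\int_{\mathbb R^2}(|y|^2-2)\gamma(y)\,dy=0$, we have
$$(Q^\nu_{t,11}+Q^\nu_{t,22}-2U^\nu_t)(z)=\int_{\mathbb R^2}(|y|^2-2)\gamma(y)\Big(e^{-(v(z'+ty)-z_3)^2/2t^2}-1\Big)dy+O(t^{-2}).$$
By dominated convergence, as $t\to\infty$ this is asymptotic to
$$-ct^{-2/3}\int(|y|^2-2)|y|^{4/3}\gamma(y)\,dy=-\tfrac43\,ct^{-2/3}\int|y|^{4/3}\gamma(y)\,dy .$$
This contradicts Lemma 5.3(ii). So $v$ is affine and $\nu$ is tilted. $\square$

**5.5. Structure of the section.** Let $R\subset\mathbb S^2$ be the open set of points near which $s$ agrees almost everywhere with a $C^1$ section having tilted tangent planes. We use this representative on $R$, and put $Z=\mathbb S^2\setminus R$. For $x\in R$, the tangent plane, written in the frame $(E_j)$, is the graph of a linear form. Call this form the *slope*, let $q(x)>0$ be its norm, and put $J=\sqrt{1+q^2}$.

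Locally uniformly on $R$, we have $U_h\circ s\to J^{-1}$, and $Q_h'\circ s$ tends to a matrix with eigenvalues $J^{-1}$ and $J^{-3}$. By (5.3) and Fatou's lemma,
$$\int_RJ^{3/2}d\sigma<\infty.\tag{5.11}$$

**Lemma 5.6.** *For $0<q_0<q_1<\infty$, the set $\{x\in R:q_0\le q(x)\le q_1\}$ is compact.*

*Proof.* Otherwise there are points $x_k$ of this set that tend to a point of $Z$, with slopes tending to some $l$. Let $r_k$ be the largest radius such that $\mathbb D(x_k,r_k)\subset R$ and the slope stays within $q_0/2$ of $l$ on this disc. Then $r_k\to0$.

Along a subsequence, $\mu_{s(x_k),r_k}$ has a limit $\nu$. Over the unit disc, $\nu$ is the graph measure of a Lipschitz function whose gradient has norm at least $q_0/2$ almost everywhere. It has a tilted blow-up at almost every point of this graph, so $\nu$ is tilted by Proposition 5.5. By Proposition 5.4, $\mathbb D(x_k,2r_k)\subset R$ for large $k$, and the slope on this disc tends uniformly to a constant. That constant must be $l$. This contradicts the maximality of $r_k$. $\square$

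The set $Z$ could still have positive area. The next lemma controls $s$ there.

**Lemma 5.7.** *For small $\varepsilon>0$, the complement in $\mathbb S^2$ of $\{x\in R:\varepsilon\le q\le1/\varepsilon\}$ is a disjoint union of open sets $O_0$ and $O_\infty$ with the following properties. On $O_0$, the section has a locally Lipschitz representative, and $q<\varepsilon$ on $O_0\cap R$. Almost every point of $O_\infty$ lies in $R$ and satisfies $q>1/\varepsilon$.*

*Proof. Step 1: isotropy on $Z$.* Let $\nu=\lim\mu_{g_k,r_k}$ with $g_k\in s(Z)$, $r_k\in\mathcal H$ and $r_k\to0$. Then $1$ is a good scale. We claim that $(Q_1^\nu)'=U_1^\nu I$ on $\operatorname{supp}\nu$.

If this fails at a point, then by (5.6) the support near that point lies in a smooth surface $\{N^\nu_{1,i}=0\}$ with no horizontal tangent plane. By (P1), $\nu$ has a bounded density on this surface. At a Lebesgue point where the density is positive, the blow-up is tilted. Propositions 5.5 and 5.4 then give $\Pi g_k\in R$ for large $k$, a contradiction.

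It follows that, for each $\Lambda$, uniformly in $g\in s(Z)$,
$$\int_{\mathbb B(g,\Lambda h)}|Q_h'-U_hI|\,d\mu=o(h^2)\qquad(h\to0,\ h\in\mathcal H).$$
Given $\delta>0$, there is $\Lambda$ such that $U_h(g)>\delta$ implies $\mu(\mathbb B(g,\Lambda h/2))\ge c\delta h^2$. So $s(Z)\cap\{U_h>\delta\}$ is covered by $O(h^{-2})$ of the above balls. By (5.3), $\mu\{U_h\le\delta\}\le C(\delta+h)^{3/5}$. Hence $Q_h'-U_hI\to0$ in $L^1(\mu|_{s(Z)})$.

*Step 2: a limit equation.* Along a subsequence of $\mathcal H$, the functions $U_h$, $Q_h$ and $N_h/h$ have weak limits $w$, $Q$ and $D$ in $L^3(\mu)$. We view them as functions on $\mathbb S^2$. Both $w$ and $Q$ are bounded, and $Q'=wI$ on $Z$. Also $w>0$ almost everywhere, since $U_h\to0$ in $L^1$ on $\{w=0\}$, and (5.3) then forces this set to be null.

Work in a conformal chart with factor $\lambda$, and write $s=e\exp(0,0,u)$, where $e$ is a smooth local section adapted to the chart and $u$ takes values in $\mathbb R/2\pi\mathbb Z$. In the coordinates $(x,u)$ we have $E_3=\partial_u$, and for $j=1,2$
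$$E_j=\lambda^{-1}\sum_kS_{kj}(u)\partial_k+a_j\partial_u,$$
with $S(u)$ orthogonal and $a_j$ smooth. Pass to the limit in (5.5) with $\varphi=\lambda^{-1}\zeta(x)\psi(u)S_{li}(u)$, where $\zeta$ is a test function, and sum over $i$. With $T=SQ'S^\top$, this shows that the distribution $\operatorname{div}(\psi(u)T)$ is a function and that
$$|\operatorname{div}(\psi(u)T)|\le C\big(\|\psi'\|_\infty+\|\psi\|_\infty(1+|D|)\big).$$
By approximation, this holds for all Lipschitz $\psi$.

Let $[\,\cdot\,]$ denote the root mean square over a disc of radius $r$, and let a bar denote the mean. Nečas' inequality on a disc states that $\|\varphi-\bar\varphi\|_{L^2}\le C\|\nabla\varphi\|_{H^{-1}}$; see [9, Chapter I, §2]. For a constant $w_0>0$, apply it to
$$w_0\nabla\psi(u)=\operatorname{div}(\psi(u)(w_0I-T))+\operatorname{div}(\psi(u)T).$$
Since $[D]\le Cr^{-2/3}$, scaling gives
$$w_0\big[\psi(u)-\overline{\psi(u)}\big]\le C\|\psi\|_\infty\big([T-w_0I]+r^{1/3}\big)+Cr\|\psi'\|_\infty.\tag{5.12}$$

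*Step 3: concentration of $u$.* Let $\delta$ be the least radius of a closed arc containing the values of $u$ on $99\%$ of the disc. If $\delta>0$, one half of this arc, with centre $u_0$, accounts for at least $49\%$ of the disc. The arc of radius $3\delta/4$ about $u_0$ misses more than $1\%$. For $\psi=\min(\operatorname{dist}(\cdot,u_0),\delta)$, the left side of (5.12) is therefore at least $cw_0\delta$. Hence there is $c_0>0$ such that
$$[T-w_0I]+r^{1/3}\le c_0w_0\quad\Longrightarrow\quad\delta\le Cr/w_0.\tag{5.13}$$

Suppose that $x$ is a point of approximate continuity of $u$, and that the hypothesis of (5.13) holds for all discs about $x$ of radius $r\le r_1$. The arcs for radii $r$ and $r/2$ intersect. Summing over dyadic radii shows that $u$ is within $Cr/w_0$ of $u(x)$ on $99\%$ of each such disc. For two such points at distance $r\le r_1$, the discs of radius $r$ overlap in more than a third of their area. Hence $u$ is Lipschitz on any set of such points on which $w_0$ and $r_1$ are bounded below.

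At almost every $x\in Z$ we may take $w_0=w(x)$, by Lebesgue's differentiation theorem. By Rademacher's theorem, $s$ is then approximately differentiable almost everywhere on $Z$. At such a point $Q_h'$ converges to a matrix with eigenvalues $J^{-1}$ and $J^{-3}$, computed from the approximate slope. Since $Q'=wI$, we have $J=1$. Thus $T=I$ almost everywhere on $Z$.

*Step 4: separation.* The complement in the statement is open by Lemma 5.6. Let $\iota$ be the indicator of $Z\cup\{q<\varepsilon\}$. Then $|T-\iota I|\le C\varepsilon$ almost everywhere on this complement. As for incompatible sets of gradients [1], the two values cannot mix. Indeed, Nečas' inequality and the bound on $\operatorname{div}T$ give $[\iota-\bar\iota]\le C(\varepsilon+r^{1/3})$ on every disc contained in the complement. So $\bar\iota\neq1/2$ on all small discs. The mean depends continuously on the disc, and Lebesgue's density theorem shows that $\iota$ is almost everywhere equal to a locally constant function.

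Let $O_0$ and $O_\infty$ be the sets where this function is $1$ and $0$. On $O_0$, the hypothesis of (5.13) holds with $w_0=1$ on all small discs. Step 3 gives the locally Lipschitz representative. $\square$

**5.6. The flux identity.** We can now use the curvature of the bundle.

*Proof of Theorem 5.1.* Under (5.1), we may take $s$ locally Lipschitz on the open set $O_0\cup R$, which has full measure. Let $\vartheta$ be the left-invariant one-form dual to $E_3$. For a suitable orientation, the Maurer–Cartan equation reads $d\vartheta=\Pi^*\sigma$, where $\sigma$ is viewed as the area form. Define a vector field $\mathcal V$ on $O_0\cup R$ by $\sigma(\mathcal V,\cdot)=s^*\vartheta$. Since $\Pi\circ s=\mathrm{id}$,
$$\operatorname{div}\mathcal V=1\tag{5.14}$$
in the sense of distributions. On $R$ we have $|\mathcal V|=q$ and $s^*\vartheta(\mathcal V)=0$. Thus $ds(\mathcal V)$ is horizontal, and (5.2) gives
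$$|\mathcal V\cdot\nabla(U_h\circ s)|\le q\,\big((U_h+h)\beta_h\big)\circ s.\tag{5.15}$$

Take $0<a<(1+\varepsilon^{-2})^{-1/2}$. Let $\zeta$ be the continuous function equal to $0$ on $[0,a^2]$ and to $1$ on $[a,\infty)$, with $\zeta'(t)=1/(t\log(1/a))$ in between. Define $\varphi=1$ on $O_0$ and $\varphi=\zeta(1/J)$ on $R$; these agree on $O_0\cap R$. The support of $\varphi$ lies in
$$(\mathbb S^2\setminus O_\infty)\cup\{x\in R:\varepsilon\le q\le a^{-2}\},$$
which is a compact subset of $O_0\cup R$ by Lemmas 5.6 and 5.7.

The set $\{x\in R:a^2\le1/J\le a\}$ is also compact, and $\varphi$ is locally constant outside it. On a compact neighbourhood of this set in $R$, replace $\zeta(1/J)$ by $\zeta(U_h\circ s)$. For small $h$ this changes nothing near the boundary of the neighbourhood. We obtain Lipschitz functions $\varphi_h$, compactly supported in $O_0\cup R$, that converge uniformly to $\varphi$.

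For small $h\in\mathcal H$ with $h\le a^2$, formulas (5.14) and (5.15) and Hölder's inequality give
$$\int\varphi_h\,d\sigma=-\int\mathcal V\cdot\nabla\varphi_h\,d\sigma\le\frac{2}{\log(1/a)}\,\|q\|_{L^{3/2}(R)}\,\|\beta_h\|_{L^3(\mu)}\le\frac C{\log(1/a)}.$$
By (5.2) and (5.11), the constant does not depend on $a$ or $h$. Let $h\to0$ and then $a\to0$. The left side tends to $4\pi$ and the right side to $0$. So (5.1) is impossible. $\square$

Theorems 4.2 and 5.1 together give the exact range of losses.

**Corollary 5.8.** *Let $1\le p<\infty$. On $\mathbb S^2$, there exist a fixed Borel section and deterministic bandwidths with which the Gaussian estimator (3.1) attains the minimax $L^p$ rate over $\mathcal F$ if and only if $p<3$.*

## 6. CONCLUSION

For $C^2$ densities and the Gaussian kernel, the absence of a continuous section does not prevent section-based smoothing from being rate optimal in mean integrated squared error. When $\dim H\ge1$, the section (2.1) attains the minimax rate on $G/H$ for all $p<3$. On the two-dimensional sphere, every fixed section fails for $p\ge3$. Hence $1\le p<3$ is the largest range of finite exponents valid on all these spaces.

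Theorem 5.1 does not quantify the loss. At $p=3$ the unavoidable factor is unbounded but at most of order $(\log n)^{2/3}$, and the best rate for $p>3$ is not determined here. The lower bound also leaves open other kernels, data-driven bandwidths, sections that vary with $n$, and the critical exponent of other homogeneous spaces with no continuous section.
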